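\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\def\Hb{{\bf H}}
\def\xb{{\bf x}}
\def\yb{{\bf y}}
\def\zb{{\bf z}}
\def\wb{{\bf w}}
\def\ab{{\bf a}}
\def\bb{{\bf b}}
\def\Xb{{\bf X}}
\def\xib{{\boldsymbol\xi}}
\def\etb{{\boldsymbol\eta}}
\def\G{{\cal G}}
\def\A{{\cal A}}
\def\Ind{{\mathbb I}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mes}{mes}

\begin{document}

\title{An extremal problem on lopsided subsets of the cube with applications to testing independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Efficiency problems for tests of independence lead to minimizing the $L_2$-norm of the mixed derivative of a function on $[0,1]^m$. Nazarov and Stepanova found the Green function of this problem for functions vanishing on a union of faces. We pose the problem in an arbitrary open subset of the cube, give an explicit integral formula for the Green function, and determine all sets for which the formula holds. They are characterized by a geometric condition, lopsidedness, which involves no regularity of the boundary. For $m=2$ the same condition is necessary and sufficient for the Green function to be nonnegative. As an application, we describe the domain of local optimality of some tests against localized dependence.

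\bigskip
\noindent\textbf{Keywords}: Green function; mixed derivative; lopsided set; Brownian sheet; multivariate independence; local asymptotic optimality

\medskip
\noindent\textbf{AMS Subject Classification}: 35C15; 60G60; 62G10; 62G20
\end{abstract}

\section{Introduction}

Suppose that $\Xb_1,\ldots,\Xb_n$ is a sample from a continuous $m$-variate distribution function $F$, and that we wish to decide whether $F$ is the product of its margins. The local efficiency of many tests is governed by one extremal problem. In it, the $L_2$-norm of $\partial^m\Omega/\partial x_1\ldots\partial x_m$ is minimized over functions $\Omega$ on $[0,1]^m$ that have a given integral and vanish on a given set. The solution is expressed through a Green function of the operator $(-1)^m\partial^{2m}/\partial x_1^2\ldots\partial x_m^2$, which is also the covariance of a tied-down Brownian sheet.

The bivariate problem was studied in \cite[Ch.~5]{nik} and \cite{nn}. For every $m$, Nazarov and Stepanova \cite[Th.~1]{ns} found the Green function when the zero set consists of the faces through the origin and any union of faces through $(1,\ldots,1)$. The related decomposition of the Brownian sheet is treated in \cite{cc}. Explicit formulas are also known for sparse grids, that is, for finite unions of products of nested finite sets (see \cite{pl,dmw,ghm}). For $m=2$, Dalang and Russo \cite{dr} gave integral formulas for predicting the sheet from its behaviour along a separation line. We know of no earlier result that characterizes the sets admitting a formula of this kind.

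In this paper the problem is posed in an arbitrary open subset $D$ of the cube. We represent the Green function $\G_D(\xb,\xib)$ as an explicit measure of the family of boxes that contain $\xb$ and $\xib$ and lie in $D$, and we prove that this representation holds if and only if $D$ is \emph{lopsided} (Theorem~1). For each $m$, the theorem of \cite{ns} covers finitely many sets. Lopsided sets include all of these, as well as all lower sets, balls, complements of sparse grids, and sets whose sections are not nested at all. For $m=2$ we also settle the question of positivity: $\G_D\geq0$ if and only if no rectangle meets the complement of $D$ in exactly two opposite vertices (Theorem~2). The corresponding question for the clamped plate goes back to Boggio and Hadamard (see \cite{gr}).

Two ideas are borrowed. Lopsided subsets of $\{0,1\}^m$ were introduced by Lawrence \cite{law}. The use of commuting projections to obtain inclusion--exclusion formulas is standard in the theory of sparse grids (see, e.g., \cite{hgc}).

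Section~2 states the problem and introduces lopsided sets. Theorems~1 and~2 are proved in Section~3, which uses no statistics. Section~4 gives the applications.

\section{Extremal problem}

Put $I=[0,1]$ and $T=(0,1]$. Let $\Hb^m$ be the Hilbert space of functions
$$\Omega(\xb)=\int_0^{x_1}\!\!\ldots\int_0^{x_m}\omega(\yb)\,d\yb,\qquad \omega\in L_2(I^m),$$
with $\|\Omega\|=\|\omega\|_{L_2}$. It is the $m$th tensor power of $\Hb^1$. The functions $e_\xib(\xb)=\prod_j\min(x_j,\xi_j)$ satisfy $(\Omega,e_\xib)=\Omega(\xib)$.

The words ``open'' and ``interior'' refer to the relative topology of $T^m$. For an open set $D\subset T^m$, let $\Hb(D)$ be the closure of the set of those $\Omega\in\Hb^m$ whose support is a compact subset of $D$. This imposes Dirichlet conditions outside $D$ and natural conditions at the points of $D$ that lie on the boundary of the cube. Given a finite nonnegative measure $\mu$ with $\mu(D)>0$, consider the problem
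\begin{equation}\label{ext}
\|\Omega\|\to\min,\qquad \Omega\in\Hb(D),\quad\int_{I^m}\Omega\,d\mu=1.
\end{equation}
Let $P_D$ be the orthogonal projection onto $\Hb(D)$. The Green function of the problem is $\G_D(\xb,\xib)=(P_De_\xib,e_\xb)$. By the Cauchy--Schwarz inequality, the unique solution of (\ref{ext}) is $\lambda^{-1}\Omega_\mu$, where
\begin{equation}\label{sol}
\Omega_\mu(\xb)=\int\G_D(\xb,\xib)\,d\mu(\xib),\qquad \lambda=\|\Omega_\mu\|^2=\iint\G_D\,d\mu\,d\mu .
\end{equation}

For $m=1$ everything is classical. The space $\Hb(D)$ consists of all functions vanishing outside $D$, and $\G_D(t,\tau)=g_O(t,\tau)$, where $O$ is the component of $D$ containing $\tau$. Here $g_\emptyset=0$ and
\begin{equation}\label{g}
g_{(\alpha,\beta)}(t,\tau)=\frac{(t\wedge\tau-\alpha)_+(\beta-t\vee\tau)_+}{\beta-\alpha},\qquad
g_{(\alpha,1]}(t,\tau)=(t\wedge\tau-\alpha)_+ .
\end{equation}
The second expression is the limit of the first as $\beta\to\infty$.

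A \emph{segment} is a compact interval in $T$, possibly a point. A \emph{box} is a product of segments, and $[\xb,\xib]$ is the smallest box containing $\xb$ and $\xib$. A number greater than $1$ is replaced by $1$ whenever it occurs as an endpoint of a segment or as an argument of a function from $\Hb^m$. For $m\geq2$ and a segment $J$, define the open set
$$D_J=\{\yb\in T^{m-1}:J\times\{\yb\}\subset D\}.$$
If $J$ and $J'$ intersect, then $D_{J\cup J'}=D_J\cap D_{J'}$. If $J_n\downarrow J$, then $D_{J_n}\uparrow D_J$.

\begin{proposition}
{\rm(a)} If $D$ is a union of open sets $D^i$, then $\Hb(D)$ is the closed span of the spaces $\Hb(D^i)$.

{\rm(b)} We have $\Hb(D'\times D'')=\Hb(D')\otimes\Hb(D'')$. For $m\geq2$, the space $\Hb(D)$ is the closed span of the products
\begin{equation}\label{prod}
\phi\otimes f,\qquad \phi\in\Hb^1,\quad \supp\phi\subset J,\quad f\in\Hb(D_J),
\end{equation}
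where $J$ runs over all segments.

{\rm(c)} Let $u\in\Hb^m$ and $\xib\in T^m$. If $u(\xb)\neq0$ implies $[\xb,\xib]\subset D$, then $u\in\Hb(D)$.
\end{proposition}

\begin{proof}
Multiplication by a smooth function is bounded in $\Hb^m$, so a partition of unity gives (a).

A function supported in $D'\times D''$ is unchanged by multiplication by a product of suitable cutoffs supported in $D'$ and $D''$. Approximating it by sums of products, we get the first claim of (b). The second claim follows because $D$ is the union of the sets $\mathop{\rm int}J\times D_J$.

To prove (c), take $q>1$ and put $\psi_j(t)=\min\{1,(\xi_j+q(t-\xi_j))_+\}$. The operators $f\mapsto f\circ\psi_j$ in $\Hb^1$ have norm at most $\sqrt q$ and tend strongly to the identity as $q\downarrow1$. Hence $u\circ\psi\to u$, where $\psi(\xb)=(\psi_j(x_j))_j$. If $\xb^k\to\xb$ and $u(\psi(\xb^k))\ne0$, then $\xb\in[\psi(\xb^k),\xib]\subset D$ for large $k$. Thus $\supp(u\circ\psi)\subset D$.
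\end{proof}

Let $R^0=\prod_jJ^0_j$ and $R^1=\prod_jJ^1_j$ be boxes with a common point. For $\sigma\in\{0,1\}^m$ put $R^\sigma=\prod_jJ_j^{\sigma_j}$. We call $\{\sigma:R^\sigma\subset D\}$ a \emph{pattern} of $D$.

\begin{definition}
An open set $D\subset T^m$ is \emph{lopsided} if every pattern of $D$ that is invariant under $\sigma\mapsto{\bf1}-\sigma$ is either empty or all of $\{0,1\}^m$.
\end{definition}

For $m=1$ every open set is lopsided. For $m=2$ the condition says that whenever $J\times C$ and $J'\times C'$ intersect and lie in $D$, one of the boxes $J\times C'$, $J'\times C$ lies in $D$.

The name comes from the discrete notion. A set $\A\subset\{0,1\}^m$ is lopsided if, for every face $Q$ of $\{0,1\}^m$, the set $\A\cap Q$ is invariant under the antipodal map of $Q$ only when it equals $\emptyset$ or $Q$. Every pattern of a lopsided open set is lopsided in this sense. Indeed, to fix the value $\sigma_j=\varepsilon$, replace both $J^0_j$ and $J_j^1$ by $J_j^\varepsilon$.

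Define the \emph{layers} of $\A$ by $\A_\varepsilon=\{\sigma':(\varepsilon,\sigma')\in\A\}$, $\varepsilon=0,1$. The next lemma and the Euler characteristic criterion in its proof are known (see \cite{law,bcdk,cm}). We prove them for completeness.

\begin{lemma}
If $\A\subset\{0,1\}^m$ is lopsided, then so is $\A_0\cup\A_1$.
\end{lemma}

\begin{proof}
Let $\chi(\A)$ be the sum of $(-1)^{\dim Q}$ over all faces $Q\subset\A$. We claim that $\A$ is lopsided if and only if $\chi(\A\cap Q)=1$ for every face $Q$ meeting $\A$.

If $\A\cap Q\ne Q$ is antipodally invariant, the faces contained in it split into antipodal pairs, so $\chi(\A\cap Q)$ is even. This proves sufficiency.

For necessity, use induction on $\dim Q$. The case $Q\subset\A$ is clear. Otherwise there is $v\in\A\cap Q$ whose antipode $\bar v$ in $Q$ is not in $\A$. Then
$$\sum_{Q':\,v\in Q'\subset Q}(-1)^{\dim Q'}\chi(\A\cap Q')
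=\sum_{Q''\subset\A\cap Q}(-1)^{\dim Q''}\sum_{Q':\,Q''\cup\{v\}\subset Q'\subset Q}(-1)^{\dim Q'}=0 .$$
Here each inner sum vanishes: since $\bar v\notin Q''$, the set $Q''\cup\{v\}$ lies in a proper face of $Q$. The signs on the left sum to zero, and $\chi(\A\cap Q')=1$ for $Q'\neq Q$. Hence $\chi(\A\cap Q)=1$, and the claim follows.

If a face $Q$ of $\{0,1\}^{m-1}$ meets $\A_0\cap\A_1$, then
$$\chi(\A_0\cap\A_1\cap Q)=\chi(\A_0\cap Q)+\chi(\A_1\cap Q)-\chi(\A\cap(\{0,1\}\times Q))=1.$$
Thus $\A_0\cap\A_1$ is lopsided. Complementation preserves lopsidedness, so $\A_0\cup\A_1$ is lopsided too.
\end{proof}

\begin{lemma}
Let $m\geq2$. An open set $D$ is lopsided if and only if, for all intersecting segments $J$ and $J'$, the set $E=D_J\cup D_{J'}$ is lopsided and every box in $E$ lies in $D_J$ or in $D_{J'}$.
\end{lemma}

\begin{proof}
Assume the latter condition. Let $\A\neq\emptyset$ be an invariant pattern arising from the boxes $J\times C^0$ and $J'\times C^1$. Its layers are antipodal images of each other. Their union is a nonempty invariant pattern of $E$, so it is full. Hence the box $\bigcup_{\sigma'}C^{\sigma'}$ lies in $E$, and therefore in $D_J$ or in $D_{J'}$. So one layer is full, and then both are.

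Conversely, let $D$ be lopsided, and suppose that a box $C\subset E$ lies neither in $D_J$ nor in $D_{J'}$. The compact sets $C\setminus D_J$ and $C\setminus D_{J'}$ are nonempty and disjoint. Choose $\yb$ in the first and $\yb'$ in the second at minimal Euclidean distance. Then
$$[\yb,\yb']\setminus D_J=\{\yb\},\qquad[\yb,\yb']\setminus D_{J'}=\{\yb'\}.$$
Put $\wb=(\yb+\yb')/2$, $R^0=J\times[\yb,\wb]$ and $R^1=J'\times[\wb,\yb']$, and number the coordinates of $\yb$ by $2,\ldots,m$. We have $R^\sigma\not\subset D$ exactly when $\sigma_j=\sigma_1$ for all $j$ with $y_j\neq y'_j$. This pattern is invariant and is neither empty nor full, a contradiction.

It follows that every pattern of $E$ is the union of the layers of a pattern of $D$. By Lemma~1, $E$ is lopsided.
\end{proof}

\section{The Green function}

\subsection{The formula and its range of validity}

For $t,\tau\in T$, let $\kappa_{t,\tau}$ be the measure on segments $[a,b]$ induced by the density
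$$\rho(t,\tau;a,b)=\frac{(t-a)(b-\tau)+(\tau-a)(b-t)}{(b-a)^3},\qquad 0<a<t\wedge\tau,\quad t\vee\tau<b<\infty .$$
Recall that $[a,b]$ means $[a,1]$ when $b>1$. Since
$$\rho=-\frac{\partial^2}{\partial a\,\partial b}\,\frac{(t\wedge\tau-a)(b-t\vee\tau)}{b-a},$$
every open interval $O\subset T$ satisfies
\begin{equation}\label{one}
\kappa_{t,\tau}\{J:J\subset O\}=g_O(t,\tau).
\end{equation}
Let $\kappa_{\xb,\xib}=\bigotimes_j\kappa_{x_j,\xi_j}$ be the corresponding measure on boxes. Our main result is the following.

\begin{theorem}
For any $m\geq1$ and any open set $D\subset T^m$, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] The set $D$ is lopsided.
\item[{\rm(b)}] For all $\xb,\xib\in T^m$,
\begin{equation}\label{main}
\G_D(\xb,\xib)=\kappa_{\xb,\xib}\{R:R\subset D\}
=\iint\prod_{j=1}^m\rho(x_j,\xi_j;a_j,b_j)\,d\ab\,d\bb,
\end{equation}
where the integral is taken over $0<a_j<x_j\wedge\xi_j$, $b_j>x_j\vee\xi_j$ such that $\prod_j[a_j,b_j\wedge1]\subset D$.
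\item[{\rm(c)}] $0\leq\G_D(\xb,\xib)\leq\G_D(\zb,\xib)$ whenever $\zb\in[\xb,\xib]$.
\item[{\rm(d)}] $\G_D(\xb,\xib)=0$ whenever $[\xb,\xib]\not\subset D$.
\end{itemize}
\end{theorem}

Note that the right-hand side of (\ref{main}) is positive exactly when $[\xb,\xib]\subset D$.

The proof is by induction on $m$, and we first prepare the induction step. Let $m\geq2$ and $Y=\Hb^{m-1}$. We regard elements of $\Hb^m$ as absolutely continuous functions $u:I\to Y$ with $u(0)=0$ and $u'\in L_2$. Put $Y_J=\Hb(D_J)$ and $N_J=P_{D_J}$. These spaces decrease as $J$ grows, and by Proposition~1(a)
\begin{equation}\label{cont}
N_{J_n}\to N_J\ \mbox{ strongly if }\ J_n\downarrow J .
\end{equation}
Define bounded operators in $Y$ by $K(t,\tau)h=(P_D(e_\tau\otimes h))(t)$. Then
$$K(t,\tau)^*=K(\tau,t),\qquad \G_D((t,\yb),(\tau,\etb))=(K(t,\tau)e_\etb,e_\yb).$$

\begin{lemma}
Suppose that
\begin{equation}\label{S}
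K(t,\tau)Y\subset Y_{[t,\tau]}\quad\mbox{for all }t,\tau\in T.
\end{equation}
Then
\begin{equation}\label{C}
N_JN_{J'}=N_{J\cup J'}\quad\mbox{for all intersecting segments }J,J'.
\end{equation}
\end{lemma}

\begin{proof}
For $a\in T$ and $a<c<b$, the function $\phi=e_c-\frac{b-c}{b-a}e_a-\frac{c-a}{b-a}e_b$ vanishes on $I\setminus(a,b)$. If $f\in Y_{[a,b]}$, then $P_D(\phi\otimes f)=\phi\otimes f$. Evaluating at $t\in T\setminus(a,b)$, we find that for such $t$
\begin{equation}\label{aff}
K(t,s)N_{[a,b]}\ \mbox{ and its adjoint }\ N_{[a,b]}K(s,t)\ \mbox{ are affine in }s,\quad a\leq s\leq b.
\end{equation}

Fix $0<a\leq\tau\leq1$ and let $t\geq\tau$. Take $0<a'<a$ and $h\in Y_{[a',\tau]}$. By (\ref{aff}), $K(t,\tau)h$ is a linear combination of $K(t,a')h$ and $K(t,a)h$. Both vectors lie in $Y_{[a,t]}$ by (\ref{S}). Letting $a'\uparrow a$, we get
\begin{equation}\label{inv}
K(t,\tau)Y_{[a,\tau]}\subset Y_{[a,t]},\qquad t\geq\tau .
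\end{equation}

Now let $h\in Y_{[a,\tau]}$ and $u(t)=K(t,\tau)h$. For real numbers $\tau<b<b'$, property (\ref{aff}) gives
$$N_{[\tau,b']}u(\tau)=N_{[\tau,b']}\Big(u(b)-(b-\tau)\frac{u(b')-u(b)}{b'-b}\Big).$$
By (\ref{inv}), the vector in parentheses belongs to $Y_{[a,b]}\subset Y_{[\tau,b]}$. If $u$ is differentiable at $b$, we let $b'\downarrow b$ and obtain
$$N_{[\tau,b]}K(\tau,\tau)h\in Y_{[a,b]}.$$
This holds for almost all $b>\tau$, and hence, by (\ref{cont}), for all $b\geq\tau$.

The self-adjoint operator $K(\tau,\tau)$ maps $Y_{[a,\tau]}$ into itself by (\ref{inv}). It is injective there. Indeed, $K(\tau,\tau)h=0$ implies $P_D(e_\tau\otimes h)=0$. Testing against the products (\ref{prod}) gives $h\perp Y_{[\tau-\varepsilon,\tau+\varepsilon]}$ for all small $\varepsilon>0$, so $h\perp Y_{[\tau,\tau]}\supset Y_{[a,\tau]}$.

Thus $K(\tau,\tau)Y_{[a,\tau]}$ is dense in $Y_{[a,\tau]}$. Therefore $N_{[\tau,b]}Y_{[a,\tau]}\subset Y_{[a,b]}$, which means that $N_{[\tau,b]}N_{[a,\tau]}=N_{[a,b]}$. Finally, for $a\leq\tau\leq c\leq b$,
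$$N_{[\tau,b]}N_{[a,c]}=N_{[\tau,b]}N_{[\tau,c]}N_{[a,\tau]}=N_{[\tau,b]}N_{[a,\tau]}=N_{[a,b]}.$$
The opposite order follows by taking adjoints, and the case of nested segments is trivial.
\end{proof}

\begin{lemma}
Suppose that {\rm(\ref{C})} holds. Then
\begin{equation}\label{R}
\G_D((t,\yb),(\tau,\etb))=\int\G_{D_J}(\yb,\etb)\,d\kappa_{t,\tau}(J).
\end{equation}
If, in addition, $D$ has property {\rm(d)}, then so does every $D_J$.
\end{lemma}

\begin{proof}
Fix $s\in T$. Let $\cal J$ be the countable family of segments with dyadic endpoints that contain $s$ in their interior. The projections $N_J$, $J\in\cal J$, commute. By the spectral theorem we may identify $Y$ with a space $L_2({\cal X})$ in which they act as multiplication by indicators of sets ${\cal X}_J$. After removing a null set, we have ${\cal X}_{J\cup J'}={\cal X}_J\cap{\cal X}_{J'}$.

For $\zeta\in\cal X$, let $O(\zeta)$ be the union of the interiors of those $J\in\cal J$ for which $\zeta\in{\cal X}_J$. It is empty or is an open interval containing $s$. By compactness, a segment $J\ni s$ lies in $O(\zeta)$ if and only if it lies in the interior of some $J'\in\cal J$ with $\zeta\in{\cal X}_{J'}$. So, by (\ref{cont}),
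\begin{equation}\label{mult}
N_J\ \mbox{ is multiplication by }\ \Ind(J\subset O(\zeta))\quad\mbox{for every segment }J\ni s.
\end{equation}

Take $s=\tau$ and $h\in Y$, and put $u(t)=\int N_Jh\,d\kappa_{t,\tau}(J)$. By (\ref{one}) and (\ref{mult}),
$$u(t)(\zeta)=g_{O(\zeta)}(t,\tau)h(\zeta).$$
To prove (\ref{R}), we show that $u=P_D(e_\tau\otimes h)$.

Let $O_n(\zeta)$ be the interior of the largest $J\in\cal J$ that lies in $O(\zeta)$ and has endpoints in $2^{-n}{\mathbb Z}$. If there is no such $J$, let $O_n(\zeta)=\emptyset$. Then $u_n=g_{O_n}(\cdot,\tau)h$ is a finite sum of products (\ref{prod}). Since $O_n\uparrow O$, the functions $g_{O_n}(\cdot,\tau)=P_{O_n}e_\tau$ converge to $g_O(\cdot,\tau)$ in $\Hb^1$, and their norms are at most $1$. By dominated convergence, $u_n\to u$ in $\Hb^m$. Hence $u\in\Hb(D)$.

It remains to check that
\begin{equation}\label{test}
(u,\phi\otimes f)=\phi(\tau)(h,f)
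\end{equation}
for every product (\ref{prod}). If $\tau\in J$, then $f(\zeta)=0$ unless $J\subset O(\zeta)$, and in that case $(g_{O(\zeta)}(\cdot,\tau),\phi)=\phi(\tau)$. This gives (\ref{test}).

If $\tau\notin J$, let $c$ be the point of $J$ nearest to $\tau$, and put $J^*=J\cup[\tau,c]$. For $t\in J$ we have $u(t)\in Y_{[\tau,c]}$. Hence, by (\ref{C}),
$$(u(t),f)=(u(t),N_{[\tau,c]}N_Jf)=(u(t),N_{J^*}f).$$
Therefore $(u,\phi\otimes f)=(u,\phi\otimes N_{J^*}f)$. By the previous case this is zero, since $\phi(\tau)=0$. Thus (\ref{test}) and (\ref{R}) are proved.

Now assume (d). Let $J=[a,b]$ and $[\yb,\etb]\not\subset D_J$. Use (\ref{mult}) with some $s\in J$, and let $\nu$ be the finite signed measure on $\cal X$ with density $e_\yb(\zeta)e_\etb(\zeta)$. By (d), (\ref{R}) and (\ref{one}),
$$\int g_{O(\zeta)}(t,\tau)\,d\nu(\zeta)=0,\qquad 0<t<a,\quad\tau\geq b .$$
Write $\partial_t$ for the left derivative in $t$ and $\partial_\tau$ for the right derivative in $\tau$. For $t<\tau$, formula (\ref{g}) gives
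$$\big(\partial_t-\partial_\tau-(\tau-t)\partial_t\partial_\tau\big)g_O(t,\tau)=\Ind([t,\tau]\subset O).$$
The difference quotients involved are bounded by $\max\{1,(\tau-t)^{-1}\}$, so we may differentiate under the integral sign. We obtain $(N_{[t,b]}e_\etb,e_\yb)=0$ for $t<a$. Letting $t\uparrow a$ gives $\G_{D_J}(\yb,\etb)=0$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
For $m=1$ all four statements are true, by (\ref{g}) and (\ref{one}). Let $m\geq2$, and assume the theorem in dimension $m-1$. Below, $J$ and $J'$ are intersecting segments and $E=D_J\cup D_{J'}$.

(a)$\Rightarrow$(b). By Lemma~2, the sets $D_J$, $D_{J'}$, $D_{J\cup J'}$ and $E$ are lopsided, and every box $C$ satisfies
$$\Ind(C\subset E)=\Ind(C\subset D_J)+\Ind(C\subset D_{J'})-\Ind(C\subset D_{J\cup J'}).$$
Integrating against $\kappa_{\yb,\etb}$ and using the induction hypothesis, we get
\begin{equation}\label{val}
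P_E=N_J+N_{J'}-N_{J\cup J'}.
\end{equation}
Multiplication by $N_J$ gives (\ref{C}). Substituting (\ref{main}) for the sets $D_J$ into (\ref{R}), we obtain (\ref{main}) for $D$.

(b)$\Rightarrow$(c). In (\ref{main}), integrate first over the $j$th side of the box. By (\ref{one}) the result is $g_O(x_j,\xi_j)$, where $O$ depends only on $\xi_j$ and on the other sides. This quantity is nonnegative and does not decrease when $x_j$ moves towards $\xi_j$. Now move the coordinates one at a time.

(c)$\Rightarrow$(d). Take $\zb\in[\xb,\xib]\setminus D$ and use $\G_D(\zb,\xib)=0$.

(d)$\Rightarrow$(a). The function $K(t,\tau)e_\etb$ can be nonzero at $\yb$ only if $[\yb,\etb]\subset D_{[t,\tau]}$. By Proposition~1(c) it belongs to $Y_{[t,\tau]}$. The functions $e_\etb$ span a dense subspace of $Y$, so (\ref{S}) holds. By Lemmas~3 and~4, (\ref{C}) holds and every $D_J$ has property (d).

By (\ref{C}), the right-hand side of (\ref{val}) is the projection onto the closed span of $Y_J$ and $Y_{J'}$, which is $\Hb(E)$. Thus (\ref{val}) holds. Consequently $\G_E(\yb,\etb)=0$ unless $[\yb,\etb]$ lies in $D_J$ or in $D_{J'}$. In particular, $E$ has property (d). By the induction hypothesis, $E$ is lopsided and $\G_E(\yb,\etb)>0$ for every box $[\yb,\etb]\subset E$. So every such box lies in $D_J$ or in $D_{J'}$, and $D$ is lopsided by Lemma~2.
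\end{proof}

\subsection{Sets with nested sections}

Call $D$ \emph{nested} if, for each $j$, its sections by the hyperplanes $x_j=t$, viewed as subsets of $T^{m-1}$, are totally ordered by inclusion.

\begin{proposition}
A nested open set is lopsided. If $D$ is nested, or if $Z=T^m\setminus D$ is finite, then $\Hb(D)=\{\Omega\in\Hb^m:\Omega|_Z=0\}$.
\end{proposition}

\begin{proof}
The intersections of two subfamilies of a chain are comparable. Hence the indicator of a pattern of a nested set is monotone in each $\sigma_j$, in a direction depending only on $j$. It therefore attains its maximum and its minimum at a pair of antipodal points. If it is invariant, it is constant.

Let $Z$ lie in a finite grid $\Gamma=\prod_j\Gamma_j$, and let $v\perp\Hb(D)$. Apply Proposition~1(b) to the sets $\{x_j\notin\Gamma_j\}\subset D$. This shows that $v$ is a linear combination of the functions $e_\zb$, $\zb\in\Gamma$. Testing against bump functions removes the terms with $\zb\notin Z$, which proves the claim for finite $Z$.

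Let $D$ be nested. Choose increasing finite grids $\Gamma^n$ such that $\bigcup_n(Z\cap\Gamma^n)$ is dense in $Z$. The sets $D^n=T^m\setminus(Z\cap\Gamma^n)$ are nested, and the spaces $\Hb(D^n)$ decrease to $\{\Omega:\Omega|_Z=0\}$. By Theorem~1, the reproducing kernel of the last space is $\kappa_{\xb,\xib}\{R:R\subset\bigcap_nD^n\}$.

A box in $\bigcap_nD^n$ has its interior in $D$. The boxes $R\not\subset D$ with interior in $D$ form a null set, because in the coordinates $(\ab,\bb)$ each line with direction $({\bf1},-{\bf1})$ contains at most one of them. So the kernel equals $\G_D$, and the two spaces coincide.
\end{proof}

\begin{remark}
Let $D$ be an open \emph{lower set}: if $\xb\in D$, $\zb\in T^m$ and $\zb\leq\xb$ coordinatewise, then $\zb\in D$. Such a set is nested. Integrating over $\ab$ in (\ref{main}), we get
$$\G_D(\xb,\xib)=\prod_{j=1}^mx_j\xi_j\int_{\bb>\xb\vee\xib}\Ind(\bb\wedge{\bf1}\in D)\,\frac{d\bb}{b_1^2\ldots b_m^2}.$$
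This special case can also be derived from the classical time inversion of the Brownian sheet.

The problem of \cite{ns} is indexed by a family $\cal M$ of subsets of $\{1,\ldots,m\}$ that is closed under taking supersets. By Proposition~2 it is problem (\ref{ext}) for the lower set $D=\{\xb:\{j:x_j=1\}\notin{\cal M}\}$. For this set,
$$\G_D(\xb,\xib)=\sum_{U\notin{\cal M}}\ \prod_{j\in U}x_j\xi_j\prod_{j\notin U}(x_j\wedge\xi_j-x_j\xi_j).$$
This is Theorem~1 of \cite{ns}, with its recurrence solved.
\end{remark}

\begin{remark}
A ball $D\subset(0,1)^m$ of radius $r_0$ is nested. In coordinates centred at the centre of the ball, a box $[\ab,\bb]$ lies in $D$ if and only if $\sum_j(|a_j|\vee|b_j|)^2<r_0^2$. So (\ref{one}) and (\ref{main}) give
$$\G_D(\xb,\xib)=2^{-m}\int_{r_j>|x_j|\vee|\xi_j|,\ |{\bf r}|<r_0}\ \prod_{j=1}^m\Big(1+\frac{x_j\xi_j}{r_j^2}\Big)\,d{\bf r}.$$

A lopsided set need not be nested. An example, after scaling, is the union of the bars $(0,2)\times(0,1)$, $(1,2)\times(0,3)$ and $(1,3)\times(2,3)$. Any two intersecting boxes in it lie in a union of two adjacent bars, and such a union is nested.
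\end{remark}

\subsection{Positivity of the Green function}

In the next theorem, a rectangle is a box in $T^2$ with both sides of positive length.

\begin{theorem}
For an open set $D\subset T^2$ the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\G_D\geq0$;
\item[{\rm(ii)}] $D$ is lopsided;
\item[{\rm(iii)}] there is no rectangle $R$ such that $R\setminus D$ consists of exactly two opposite vertices.
\end{itemize}
For every $m\geq3$ there is an open set that is not lopsided and has a nonnegative Green function.
\end{theorem}

\begin{proof}
If $[\zb,\zb']$ is a rectangle excluded by (iii), with $\zb,\zb'\notin D$ and centre $\wb$, then the boxes $[\zb,\wb]$ and $[\wb,\zb']$ give the pattern $\{(0,1),(1,0)\}$. So (ii) implies (iii).

If (ii) fails, there are intersecting boxes $J\times C$ and $J'\times C'$ in $D$ for which $(J'\times C)\setminus D$ and $(J\times C')\setminus D$ are nonempty. Take points $\zb$ and $\zb'$ of these two sets at minimal distance. They differ in both coordinates, and $[\zb,\zb']\setminus D=\{\zb,\zb'\}$. So (iii) implies (ii).

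By Theorem~1, (ii) implies (i). We prove the converse in two steps. Let $\cal C$ be the cone of nonnegative functions in $\Hb^2$ that vanish outside $D$.

\emph{Step 1: ${\cal C}\subset\Hb(D)$.} For $u\in\cal C$ and $t\in J$ we claim that
\begin{equation}\label{poin}
\|u(t)-N_Ju(t)\|^2\leq|J|\int_J\|u'(s)\|^2\,ds .
\end{equation}
The space $Y_J^\perp$ is the closed span of the functions $e_y$, $y\notin D_J$. So the left-hand side is the supremum of the sums
$$\sum_k\frac{(u(t,y_k)-u(t,y_{k-1}))^2}{y_k-y_{k-1}},\qquad 0=y_0<y_1<\ldots<y_r,\quad y_k\notin D_J.$$
Each function $u(\cdot,y_k)$ is nonnegative and has a zero in $J$. Hence $u(\cdot,y_k)-u(\cdot,y_{k-1})$ also has a zero in $J$. Its absolute value at $t$ is thus at most the integral of $|\partial^2u/\partial s\,\partial y|$ over $J\times[y_{k-1},y_k]$. The Cauchy--Schwarz inequality now gives (\ref{poin}).

Let $t_i=i/n$, and let $v_n:I\to Y$ be the piecewise affine function with
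$$v_n(0)=v_n(t_1)=0,\qquad v_n(t_i)=N_{[t_{i-1},t_{i+1}]}u(t_i),\quad 2\leq i\leq n.$$
It is a sum of products (\ref{prod}), so $v_n\in\Hb(D)$. By (\ref{poin}) and the equality $u(0)=0$,
$$\sum_i\|u(t_i)-v_n(t_i)\|^2\leq4\|u\|^2/n .$$
Comparing $v_n$ with the piecewise affine interpolant of $u$, we see that $\|v_n\|\leq5\|u\|$ and $v_n\to u$ pointwise. Hence $v_n\to u$ weakly, and $u\in\Hb(D)$.

\emph{Step 2.} Assume (i) and fix $\xib=(\tau,\eta)$. Then $\G_D(\cdot,\xib)\in\cal C$, and by Step~1 it is the point of $\cal C$ nearest to $e_\xib$.

Choose increasing finite sets $\Sigma_n\subset T$ containing $\tau$ and $1$. We require their union to be dense in $T$ and to contain the first coordinates of a dense subset of $T^2\setminus D$. Let ${\cal C}_n$ consist of all $u\in\Hb^2$ that are nonnegative on $\Sigma_n\times T$ and vanish on $(\Sigma_n\times T)\setminus D$. These closed convex cones decrease to $\cal C$. So their points $u_n$ nearest to $e_\xib$ converge to $\G_D(\cdot,\xib)$.

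Piecewise affine interpolation in $t$ with nodes $\Sigma_n\cup\{0\}$ is an orthogonal projection that fixes $e_\xib$ and preserves ${\cal C}_n$. Hence $u_n$ is piecewise affine in $t$, and in particular $u_n\geq0$.

For $s\in\Sigma_n\setminus\{\tau\}$ put $w=u_n'(s+0)-u_n'(s-0)\in Y$, where $u_n'(1+0)=0$. Let $V=\{y:u_n(s,y)>0\}$. If $f\in Y$ has compact support in $V$, we can change the nodal value $u_n(s)$ by $\pm\varepsilon f$ without leaving ${\cal C}_n$. This gives $(w,f)=0$. So $w$ is affine on each component of $V$ and is constant on a component containing $1$. For $y\notin V$ we have $w(y)\geq0$, because $u_n\geq0$ and $u_n(s,y)=0$. Therefore $w\geq0$ everywhere.

Thus $u_n(\cdot,y)$ is convex for $0\le t\le\tau$ and for $t\ge\tau$. It is nonnegative and bounded, and it vanishes at $0$. So it is nondecreasing for $t\le\tau$ and nonincreasing for $t\ge\tau$. The limit has the same monotonicity, whence $\G_D((t,y),\xib)=0$ for $y\notin D_{[t,\tau]}$. Since $Y=\Hb^1$, this is (\ref{S}). Lemmas~3 and~4 and formula (\ref{one}) now give (\ref{main}), and $D$ is lopsided by Theorem~1.

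\emph{The case $m\geq3$.} Let $D^0=T^3\setminus\{\frac12,1\}^3$, ${\bf p}=(\frac12,\frac12,\frac12)$ and $D=D^0\cup\{{\bf p},{\bf1}\}$. By Proposition~2, $\Hb(D)$ is the orthogonal sum of $\Hb(D^0)$ and the span of
$$\Phi(\xb)=\prod_{j=1}^3(1-|2x_j-1|),\qquad\Psi(\xb)=\prod_{j=1}^3(2x_j-1)_+ .$$
We have $\|\Phi\|^2=64$, $\|\Psi\|^2=8$ and $(\Phi,\Psi)=-8$. Inverting the Gram matrix, we find
$$\G_D=\G_{D^0}+\tfrac1{56}\,(\Phi\otimes\Phi+\Phi\otimes\Psi+\Psi\otimes\Phi+8\,\Psi\otimes\Psi).$$
Since $D^0$ is nested, $\G_D\geq0$. But $\G_D({\bf p},{\bf1})=1/56$ although $[{\bf p},{\bf1}]\not\subset D$, so $D$ is not lopsided. For $m>3$, take $D\times T^{m-3}$.
\end{proof}

\begin{remark}
The Green function of an ellipse in $(0,1)^2$ is nonnegative if and only if the ellipse has axes parallel to the coordinate axes. Indeed, such an ellipse is nested, while for any other ellipse a concentric square violates (iii). When the complement of $D$ is finite, (iii) says that it is \emph{arborally satisfied}, a notion from the theory of binary search trees \cite{dem}.
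\end{remark}

\section{Applications to testing independence}

We assume that the margins are known, and hence may be taken uniform. Let $\{F_\theta:\theta\geq0\}$ be a family of absolutely continuous copulas with $F_0(\xb)=\prod_jx_j$, differentiable in quadratic mean at $\theta=0$ with score $\dot f_0\neq0$. The dependence function $\dot F_0$ is the element of $\Hb^m$ with mixed derivative $\dot f_0$. We test $H_0:\theta=0$ against $\theta>0$. Throughout this section ${\bf1}\notin D$.

\subsection{Empirical processes tied down outside a set}

Let $\omega_\xb$ be the mixed derivative of $\G_D(\cdot,\xb)$, taken in a jointly measurable version, and put
$$W_{D,n}(\xb)=n^{-1/2}\sum_{i=1}^n\omega_\xb(\Xb_i).$$
For $D=(0,1)^m$ this is the tied-down empirical process of \cite[Sec.~4.1]{ns}. Under $H_0$ the summands have mean $\G_D({\bf1},\xb)=0$ and covariance $\G_D$. By the central limit theorem in Hilbert space, $W_{D,n}$ converges weakly in $L_2(\mu)$ to a centred Gaussian field $W_D$ with covariance $\G_D$.

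For lopsided $D$, formula (\ref{main}) thus gives the kernel that determines the limit laws of $\int W_{D,n}\,d\mu$ and $\int W^2_{D,n}\,d\mu$. Theorem~1 also says that $D$ is lopsided if and only if $W_D(\xb)$ and $W_D(\xib)$ are independent whenever $[\xb,\xib]\not\subset D$.

\subsection{Local asymptotic optimality}

Suppose that the dependence is confined to $D$, in the sense that $\dot F_0\in\Hb(D)$. For nested $D$ this simply means that $\dot F_0$ vanishes outside $D$. Consider the test that rejects $H_0$ for large values of $S_n=\int W_{D,n}\,d\mu$.

\begin{proposition}
Let $D$ be lopsided. The test based on $S_n$ is Pitman optimal if and only if
$$\dot F_0(\xb)=c\int\kappa_{\xb,\xib}\{R:R\subset D\}\,d\mu(\xib),\qquad c>0.$$
If $D\subset(0,1)^m$ and $\mu$ is Lebesgue measure, this condition becomes
\begin{equation}\label{opt}
\dot F_0(\xb)=c\,\mes_{2m}\{(\ab,\bb):\ab<\xb<\bb,\ [\ab,\bb]\subset D\},\qquad c>0 .
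\end{equation}
\end{proposition}

\begin{proof}
We argue as in \cite[Sec.~4.2]{ns}. Almost surely $S_n=n^{-1/2}\sum_i\omega_\mu(\Xb_i)$, where $\omega_\mu$ is the mixed derivative of the function $\Omega_\mu$ from (\ref{sol}). By Le Cam's third lemma \cite[Ch.~6, 7]{vdv}, under $\theta=h/\sqrt n$ the statistic $S_n$ is asymptotically normal with mean $h(\Omega_\mu,\dot F_0)$ and variance $\|\Omega_\mu\|^2$. Its Pitman slope is therefore $(\Omega_\mu,\dot F_0)/\|\Omega_\mu\|$.

The slope of any test is at most $\|\dot f_0\|_{L_2}=\|\dot F_0\|$ (see \cite[Th.~15.4]{vdv}). This bound is attained exactly when $\dot F_0$ is a positive multiple of $\Omega_\mu$. The first claim now follows from Theorem~1. The second follows from Fubini's theorem and the identity $\int_a^b\rho(t,\tau;a,b)\,d\tau=1/2$.
\end{proof}

For example, for the simplex $\{\sum_jx_j<1\}$ and for the ball $\{|\xb-\xb^0|<r_0\}$, formula (\ref{opt}) gives, respectively,
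$$\dot F_0(\xb)=c\,\Big(1-\sum_{j=1}^mx_j\Big)_+^m\prod_{j=1}^mx_j
\qquad\mbox{and}\qquad
\dot F_0(\xb)=c\,\big(r_0^2-|\xb-\xb^0|^2\big)_+^m .$$

For lopsided $D$ the optimal dependence function is nonnegative for every $\mu$. By Theorem~2, for $m=2$ no other open set has this property, since it already fails for a suitable point mass $\mu$.

\begin{thebibliography}{99}

\bibitem{bcdk} H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen, Combinatorics of lopsided sets, \emph{European J. Combin.} 27 (2006), 669--689.

\bibitem{cc} A. Caba\~na and E. M. Caba\~na, Brownian sheet and uniformity tests on the hypercube, arXiv:2509.06134.

\bibitem{cm} V. Chepoi and M. Maat, Ample sets in Cartesian products, arXiv:2607.04014.

\bibitem{dr} R. C. Dalang and F. Russo, A prediction problem for the Brownian sheet, \emph{J. Multivariate Anal.} 26 (1988), 16--47.

\bibitem{dem} E. D. Demaine, D. Harmon, J. Iacono, D. Kane and M. P\u{a}tra\c{s}cu, The geometry of binary search trees, \emph{Proc. 20th ACM--SIAM Symp. on Discrete Algorithms} (2009), 496--505.

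\bibitem{dmw} L. Ding, S. Mak and C. F. J. Wu, BdryGP: a new Gaussian process model for incorporating boundary information, arXiv:1908.08868.

\bibitem{ghm} M. Griebel, H. Harbrecht and M. Multerer, Kernel interpolation on generalized sparse grids, arXiv:2505.12282.

\bibitem{gr} H.-Ch. Grunau and F. Robert, Positivity and almost positivity of biharmonic Green's functions under Dirichlet boundary conditions, arXiv:0705.3301.

\bibitem{hgc} M. Hegland, J. Garcke and V. Challis, The combination technique and some generalisations, \emph{Linear Algebra Appl.} 420 (2007), 249--275.

\bibitem{law} J. Lawrence, Lopsided sets and orthant-intersection by convex sets, \emph{Pacific J. Math.} 104 (1983), 155--173.

\bibitem{nn} A. I. Nazarov and Ya. Yu. Nikitin, Some extremal problems for Gaussian and empirical random fields, \emph{Amer. Math. Soc. Transl. Ser. 2} 205 (2002), 189--202.

\bibitem{ns} A. Nazarov and N. Stepanova, An extremal problem with applications to testing multivariate independence, arXiv:1012.0837.

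\bibitem{nik} Ya. Nikitin, \emph{Asymptotic Efficiency of Nonparametric Tests}, Cambridge University Press, 1995.

\bibitem{pl} M. Plumlee, Fast prediction of deterministic functions using sparse grid experimental designs, \emph{J. Amer. Statist. Assoc.} 109 (2014), 1581--1591.

\bibitem{vdv} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
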